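# Amplification of Interpolation Errors by Policy Iteration: Sharp Bounds for Scalar Linear-Quadratic Growth Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely policy iteration with piecewise linear interpolation follows exact policy iteration in a scalar, strongly concave, linear-quadratic growth model. The discount factor is $\beta$ and the optimal policy is $x\mapsto\lambda x$, with $0<\lambda<1$. The initial guess is a strictly concave quadratic, different from the value function but tangent to it at the steady state, whose greedy policy is stable. The exact algorithm then converges quadratically. In the worst case over grids of size at most $h$, the distance between the $n$th exact and discretized iterates has order $h^{2^{1-n}}$ for each fixed $n$, and its maximum over $n$ is $\exp(-\Theta(\sqrt{\log(1/h)}))$. If also $\beta\lambda^2\le 1/8$, the worst-case error after $n$ steps is $\exp(-\Theta(\min\{2^n,\,n+\sqrt{\log(1/h)}\}))$, up to constant factors. In that case, guaranteeing the iteration count of Newton's method at tolerance $\varepsilon$ requires grid sizes below $\exp(-\Theta(\log^2(1/\varepsilon)))$. For rational data, the lower bounds hold on uniform grids with a bounded number of nodes removed.

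**Key words.** policy iteration, piecewise linear interpolation, mesh independence, Newton's method, lower bounds

**AMS subject classifications.** 49M15, 49M25, 65K05, 90C39

## 1. Introduction

This paper asks how much of the speed of policy iteration survives discretization. Exact policy iteration is a form of Newton's method (Puterman and Brumelle (1979)). Santos and Rust (2004) studied a computable version for concave growth models, in which value functions are interpolated linearly on a grid of size $h$. They proved convergence of order 1.5, and under further conditions of order 2, with constants of order $1/h$ and $1/h^2$ on regular grids.

These estimates improve on a linear rate only when the error is already $O(h^2)$, the accuracy of the discretization itself. One would like to extend them to larger errors. A natural hope is that, when the exact algorithm converges quadratically, the discretized one follows it until the error is some power of $h$.

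We show that this fails in the scalar linear-quadratic model, and we determine what holds instead. Let $V^*$ be the value function, and let $V_n$ and $V_n^h$ be the exact and discretized iterates from a quadratic initial guess, under Assumptions A and B of section 3. Until $2^n$ is of order $\sqrt{\log(1/h)}$, the worst case over grids of size at most $h$ satisfies

$$\|V_n-V_n^h\|\asymp h^{2^{1-n}}\,\|V^*-V_n\|^{2/3},$$

with constants independent of $n$ and $h$ (Theorem 5.2). Thus the initial interpolation error $h^2$ becomes $h$, then $h^{1/2}$, then $h^{1/4}$. It peaks at $\exp(-\Theta(\sqrt{\log(1/h)}))$, which exceeds every power of $h$.

The amplified error does not then disappear at the Newton rate. Let $\lambda$ be the slope of the optimal policy. When $\beta\lambda^2\le1/8$, the error produces a jump in the policy that reproduces itself, losing at most a constant factor per step. This gives matching bounds on the logarithm of the worst-case error at every step (Theorem 5.7).

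It also gives a threshold for the cost of reaching a tolerance $\varepsilon$ (Corollary 5.8). Every grid of size below $\exp(-C\log^2(1/\varepsilon))$ needs only $\log_2\log(1/\varepsilon)+O(1)$ steps. Some grids of size below $\exp(-c\log^2(1/\varepsilon))$ need on the order of $\log(1/\varepsilon)$ steps, which is the order guaranteed by successive approximations.

Section 2 recalls the algorithm and earlier work. Section 3 presents the model. Section 4 derives the error equations and introduces the grids used in the lower bounds. Section 5 contains the main results, and section 6 discusses their limits.

## 2. Background

Let $K$ be a compact interval, $v$ a return function on $K\times K$, and $0<\beta<1$. Starting from $V_0$, policy iteration (Howard (1960)) alternates the steps

$$g_n(x)\in\arg\max_{y\in K}\{v(x,y)+\beta V_n(y)\},\qquad V_{n+1}(x)=v(x,g_n(x))+\beta V_{n+1}(g_n(x)).\tag{2.1}$$

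A *grid* is a finite set of nodes in $K$ that contains the endpoints. Its *size* is the length of its longest cell. The discretized algorithm starts from the piecewise linear interpolant $V_0^h$ of $V_0$. It imposes (2.1) only at nodes $x$, lets $y$ range over all of $K$, and extends each $V_n^h$ linearly between nodes. Its policies are denoted by $g_n^h$. The superscript stands for the grid, and ties may be broken arbitrarily.

Let $T^h$ be the discretized Bellman operator, $V^h$ its fixed point, and $\|\cdot\|$ the supremum norm on $K$. Put $\mathcal E_n=\|V^h-V_n^h\|$. By Lemmas 4.1 and 4.2 and Remark 4.3 of Santos and Rust (2004), $T^h$ is a monotone $\beta$-contraction and

$$V_n^h\le T^hV_n^h\le V_{n+1}^h\le V^h\qquad(n\ge1).\tag{2.2}$$

Consequently,

$$\mathcal E_{n+1}\le\beta\mathcal E_n,\qquad(1-\beta)\mathcal E_n\le\|V_{n+1}^h-V_n^h\|\le\mathcal E_n\qquad(n\ge1).\tag{2.3}$$

For smooth, strongly concave models, $\|V^*-V^h\|=O(h^2)$ (Santos and Vigo-Aguiar (1998)). Fast convergence for a *fixed* discretization is also well understood. Besides Santos and Rust (2004), see Bokanowski, Maroso, and Zidani (2009), and see Cho and Kim (2026), whose quadratic estimate again has a constant of order $h^{-2}$.

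The theory of mesh independence for Newton's method compares discretized and exact iterates (Allgower et al. (1986); Dontchev, Hager, and Veliov (2000); Weiser, Schiela, and Deuflhard (2005)). Under smoothness and stability conditions uniform in the mesh, it bounds their distance by the consistency error. A similar picture holds for linear-quadratic policy iteration when the evaluation errors are themselves quadratic forms: an error of size $\delta$ adds $O(\delta)$ to the quadratic recursion (arXiv:2612.16097, Theorem 1). Our results show that interpolation errors behave differently.

Several other causes of slow convergence are known. The example of Tsitsiklis reported by Santos and Rust (2004) is a finite problem in which a policy switch advances one state per step. The moving jump of section 5.2 is similar in spirit. Papadopoulos and Hintermüller (2026) analyze growing iteration counts for obstacle and contact problems, where the undiscretized method is no longer a Newton method. Hall et al. (2026) exhibit failures caused by mismatched quadrature rules. In our setting the undiscretized method converges quadratically and every discrete step is solved exactly.

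## 3. A linear-quadratic growth model

Let $K=[-1,1]$ or $K=[0,1]$, with capital measured from its steady state. Every $y\in K$ is feasible. Set

$$V^*(x)=px-ax^2,\qquad v(x,y)=V^*(x)-\beta V^*(y)-(y-\lambda x)^2.\tag{3.1}$$

*Assumption A.* $0<\lambda<1$ and $0<\beta a<1-\beta\lambda^2$.

The second condition says that $v$ is strongly concave. Clearly $V^*$ solves Bellman's equation, with optimal policy $x\mapsto\lambda x$.

*Assumption B.* $V_0(x)=V^*(x)-q_0x^2$, where $q_0\ne0$, $a+q_0>0$, and $1+\beta q_0>\lambda$.

The last two conditions say that $V_0$ is strictly concave and that its greedy policy is stable.

Both assumptions hold from now on. Positive constants $c,C$ depend only on $\beta,\lambda,a,q_0$ and may change from line to line. We write $X\asymp Y$ when $cY\le X\le CY$.

The exact iteration is the scalar case of the algorithm of Hewer (1971).

**Lemma 3.1.** *The exact iterates are $V_n=V^*-q_nx^2$ and $g_n(x)=\lambda_nx$, where*

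$$\alpha_n=1+\beta q_n,\qquad\lambda_n=\frac{\lambda}{\alpha_n},\qquad q_{n+1}=\frac{\beta^2\lambda^2q_n^2}{\alpha_n^2-\beta\lambda^2}.$$

*We have $0<\inf\lambda_n\le\sup\lambda_n<1$, and there is $A>0$ such that*

$$\|V^*-V_n\|=|q_n|\asymp e^{-A2^n}.$$

*The numbers $\gamma_n=\beta\lambda_n(q_n-q_{n+1})$ satisfy $\gamma_0\neq0$ and $\gamma_n\asymp q_n>0$ for $n\ge1$.*

*Proof.* The function $(y-\lambda x)^2+\beta q_ny^2$ is minimized at $y=\lambda_nx$. Evaluating this policy gives $q_{n+1}=(\lambda_n-\lambda)^2/(1-\beta\lambda_n^2)$, which is the stated recursion. In particular $q_n>0$ for $n\geq1$.

If $q_n>0$, then $\alpha_n^2-\beta\lambda^2\ge2\beta q_n$, so $q_{n+1}\le q_n/2$. This proves the claims about $\lambda_n$ and $\gamma_n$.

Finally, $\log q_{n+1}=2\log|q_n|+O(1)$. Hence $2^{-n}\log|q_n|=-A+O(2^{-n})$ for some $A$, and $A>0$ because $q_n\to0$. □

*Remark 3.2.* The customary initial guess $0$ is covered when $K=[0,1]$ and $\beta p>2\lambda$. Then $v$ decreases in $y$, so the first policy is $y=0$. Its exact value is $V^*-\lambda^2x^2$, and its discretized value is the interpolant of that function. After one step we are therefore in the setting above, with $q_0=\lambda^2$.

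## 4. Errors of the discretized algorithm

### 4.1. The error equations

Consider a grid of size at most $h\le1$. We use two error functions,

$$e_n=V^*-V_n^h,\qquad u_n=V_n-V_n^h=e_n-q_nx^2.$$

On a cell $[y',y'']$ they exceed their chords by $a(y-y')(y''-y)$ and $(a+q_n)(y-y')(y''-y)$, respectively. The interpolant of $V^*$ lies below $V^*$ and within $ah^2/4$ of it, so $0\le V^*-V^h\le Ch^2$.

By (3.1), at each node $x$ the point $g_n^h(x)$ minimizes $(y-\lambda x)^2+\beta e_n(y)$, and

$$e_{n+1}(x)=(g_n^h(x)-\lambda x)^2+\beta e_{n+1}(g_n^h(x)).\tag{4.1}$$

Adding the optimality inequalities at two nodes shows that $g_n^h$ is nondecreasing. From (2.2), for $n\ge1$,

$$0\le e_{n+1}\le e_n\ \text{ on }K,\qquad e_{n+1}(x)\le\beta e_n(\lambda x)\ \text{ at nodes}.\tag{4.2}$$

Put $w_n(x)=g_n^h(x)-\lambda_nx$ and $f_n=\beta u_n/\alpha_n$. Completing the square shows that

$$w_n(x)\ \text{ minimizes }\ w^2+f_n(\lambda_nx+w).\tag{4.3}$$

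Substituting $g_n^h(x)=\lambda_nx+w_n(x)$ in (4.1) gives

$$u_{n+1}(x)=-2\gamma_nx\,w_n(x)+\alpha_{n+1}w_n(x)^2+\beta u_{n+1}(g_n^h(x)).\tag{4.4}$$

The first term on the right is linear in $w_n$, because the exact policy $g_n$ is not greedy for its own value function. This term causes the amplification.

By the *nodes of an interval* $I\subset K$ we mean the endpoints of the cells that meet $I$. If $g_n^h$ maps the nodes of $I$ into $I$, then taking suprema in (4.4) yields

$$\sup_I|u_{n+1}|\le C\max_{x\text{ node of }I}\big(|q_nx\,w_n(x)|+w_n(x)^2\big)+Ch^2.\tag{4.5}$$

**Lemma 4.1.** *For all $n\ge0$,*

$$\|u_{n+1}\|\le C\big(|q_n|\,\|u_n\|^{1/2}+\|u_n\|+h^2\big),\tag{4.6}$$

$$\|u_n\|\le Ch^{2^{1-n}},\qquad|w_n|\le Ch^{2^{-n}}.\tag{4.7}$$

*Proof.* Comparison with $w=0$ in (4.3) gives $w_n^2\le2\|f_n\|$. This is the square-root estimate used in (5.6) of Santos and Rust (2004). Now (4.5), with $I=K$, gives (4.6).

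The norms $\|u_n\|$ are uniformly bounded, so $\|u_{n+1}\|\le C(\|u_n\|^{1/2}+h^2)$. Since $\|u_0\|\le Ch^2$, induction gives (4.7). □

### 4.2. Punctured grids

Take the uniform grid of spacing $h_0=1/M$, a node $r>0$, and $h=Jh_0$ for an integer $J$. Deleting the nodes in $(r,r+h)$ gives a *punctured grid* of size $h$. We call $(r,r+h)$ its *gap*.

If $\lambda_0$ is rational, $J$ will be a large constant that depends only on $\beta,\lambda,a,q_0$. Otherwise we take $M=J^2$, so that $h_0=h^2$. In both cases, every sufficiently small number is within a factor of two above an available size $h$.

The undisturbed uniform grid creates errors too. The next lemma shows that after one step these errors are almost periodic, which will allow the effect of the gap to dominate.

**Lemma 4.2.** *Let $\bar u$ denote $u_1$ for the uniform grid of spacing $h_0$. There is a constant $\sigma\in(0,1/4]$ such that, for small $h$, some $S\in[h^{1/2+\sigma},2h^{1/2+\sigma}]$ satisfies*

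$$|\bar u(y+S)-\bar u(y)|\le CS^2\qquad\text{whenever }y,\ y+S\in K.$$

*Proof.* On a cell $[y',y'']$ of any grid,

$$f_0(y)=\mu(y-y')(y''-y),\qquad\mu=\beta(a+q_0)/\alpha_0\in(0,1).\tag{4.8}$$

Since $f_0\ge0$ vanishes at nodes, $g_0^h(x)$ lies in the cell that contains $\lambda_0x$. The objective (4.3) is strictly convex on that cell. So $w_0(x)$ depends only on the length of the cell and on the position of $\lambda_0x$ in it.

On the uniform grid this gives $|w_0|\le h_0$, and $\|\bar u\|\le Ch_0$ by (4.5). If $h_0=h^2$, we may therefore take $\sigma=1/4$ and $S=h^{3/4}$.

Now let $\lambda_0$ be rational with denominator $Q\geq 2$. Let $k$ be the largest integer with $Q^k\le h^{-1/4}$, and put

$$\sigma=\min\Big\{\frac14,\ \frac{\log(1/\beta)}{8\log Q}\Big\}.$$

Then $\beta^k\le Ch^{2\sigma}$. Since $Q^kh_0\le h^{3/4}$, the stated range for $S$ contains a multiple of $Q^kh_0$. Let $S$ be such a multiple.

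Let $\Delta_j$ be the supremum of $|\bar u(y+d)-\bar u(y)|$ over $y,y+d\in K$ with $|d|\le S$ and $d\in Q^jh_0\mathbb Z$. For $j\ge1$, shifting a node by such a $d$ leaves $w_0$ unchanged and shifts its image under $g_0^h$ by $\lambda_0d\in Q^{j-1}h_0\mathbb Z$. By (4.4) and interpolation,

$$\Delta_j\le CSh_0+\beta\Delta_{j-1}.$$

As $\Delta_0\le Ch_0$, we obtain $\Delta_k\le C(Sh_0+\beta^kh_0)\le CS^2$. □

## 5. Sharp bounds for the discretized algorithm

### 5.1. Amplification of the interpolation error

Define

$$\omega_n(h)=h^{2^{-n}}e^{-A2^n/3},\qquad\xi_n(h)=\omega_n(h)\,e^{A2^n}.$$

Here $\omega_n$ will be the size of the policy disturbance, and $\xi_n$ its ratio to the error of the exact policy. The sequence $\xi_n$ is increasing, and

$$\omega_{n+1}^2=e^{-A2^n}\omega_n=\omega_n^2/\xi_n,\qquad\xi_n=\xi_{n+1}^2e^{-2A2^n}.\tag{5.1}$$

For a punctured grid put $r_0=r$ and $r_{n+1}=r_n/\lambda_n$. Fix $\theta\in(0,1)$ with $(1+\theta)\sup\lambda_n<1$.

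We shall show that the gap creates a narrow well in $u_n$ at $r_n$. A well of depth $W^2$ attracts the policy from a distance $W$. By (4.4), this creates a new well of depth about $q_nr_nW$.

**Proposition 5.1.** *Consider a sequence of punctured grids with $h\to0$, together with integers $m\ge1$, such that*

$$r=h^{o(1)},\qquad h^{2^{-m}}=o(r),\qquad r_{m+1}\le\tfrac14,\qquad\xi_{m-1}(h/r)\to0.\tag{5.2}$$

*Then, far enough along the sequence, there are numbers $W\asymp r_m\omega_m(h/r)$ and $\nu\in[h,\,Ch^{\sigma2^{-m}}W]$, an interval $I=K\cap[-R,R]$ with $R=(1+\theta+o(1))r_m$, and an interval $Z\ni r_m$ of length $o(W)$, with the following properties.*

(i) *$\min_Zf_m=-W^2$ and $W=o(r_m)$.*

(ii) *If $m\ge2$, then $|f_m|\le\nu^2$ on $I\setminus Z$.*

(iii) *$|u_{m+1}|\le C(q_mr_m\nu+\nu^2)$ on $I$.*

*Proof.* All $o(\cdot)$ terms below are uniform in $n$. Put $I_n=K\cap[-R_n,R_n]$, where

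$$R_1=(1+\theta)r_1,\qquad R_{n+1}=(R_n-C_0h^{2^{-n}})/\lambda_n.$$

By (4.7) we can fix $C_0$ so that, for every node $x$ of $I_{n+1}$, the interval $I_n$ contains $g_n^h(x)$ and all points of $K$ within $h^{2^{-n}}$ of $\lambda_nx$. Since $\sum_{n\le m}h^{2^{-n}}=o(r)$, we have $R_n=(1+\theta+o(1))r_n$ for $n\le m+1$.

For $1\le n\le m$ we construct numbers $W_n,\nu_n$ and intervals $Z_n\ni r_n$ with the following properties.

(a) $Z_n$ has length $o(W_n)$, $\min_{Z_n}f_n=-W_n^2$, and $|f_n|\le W_n^2/100$ on $I_n\setminus Z_n$.

(b) $|w_n(x)|\le\nu_n$ at every node $x$ of $I_{n+1}$ with $|\lambda_nx-r_n|\ge2W_n$.

(c) $W_n\asymp r_n\omega_n(h/r)$ and $h\le\nu_n\le Ch^{\sigma2^{-n}}W_n$.

Note that (c) gives $\nu_n=o(W_n)$. Also, (a) and (4.7) give $W_n\le Ch^{2^{-n}}=o(r_n)$.

*Step 1: the response to a well.* Assume (a) and $h=o(W_n)$. Let $x$ be a node of $I_{n+1}$ and put $z=\lambda_nx$. We draw three conclusions from (4.3).

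- If $|z-r_n|\ge2W_n$, then $g_n^h(x)\notin Z_n$. Indeed, a choice in $Z_n$ costs at least $(3-o(1))W_n^2$, while $w=0$ costs at most $W_n^2/100$.
- Always $|w_n(x)|\le2W_n$. Some point of $I_n\setminus Z_n$ lies within $o(W_n)$ of $z$, so $w_n(x)^2-W_n^2\le(1/100+o(1))W_n^2$.
- Some node has $z=r_n-W_n/2+O(h)$, and there $w_n(x)\ge W_n/3$. For this node the bottom of the well costs $(-3/4+o(1))W_n^2$, so its choice lies in $Z_n$.

*Step 2: the first well.* We compare $u_1$ with the function $\bar u$ of Lemma 4.2. By (4.5), $|\bar u|\le Crh_0$ on $I_1$.

The first policies on the two grids agree at a common node $x$ unless $\lambda_0x$ lies in the gap. They map $K\cap[-r,r]$ into itself, so $u_1=\bar u$ there. By (4.4), the equality extends to the common nodes with $|\lambda_0x|\le r$. Since $(1+\theta)\lambda_0<1$, a second application of (4.4) extends it to all nodes of $I_1$ for which $\lambda_0x$ is outside the gap.

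Thus $u_1=\bar u$ on $I_1$, except on the gap and on an interval $Z_1\ni r_1$ of length $O(h)$. On the gap, $u_1$ is at least the smaller of the two endpoint values of $\bar u$, and $|u_1|\le C(rh_0+h^2)$.

At the nodes of $Z_1$, equation (4.4) gives

$$u_1(x)=-2\gamma_0x\,w_0(x)+O(rh_0+h^2),\qquad|w_0(x)|\le h.$$

By (4.8), if $\lambda_0x$ lies in the gap within $\mu h/2$ of an endpoint, that endpoint is chosen. For large $J$ there are therefore nodes with $w_0\ge\mu h/4$ and nodes with $w_0\le-\mu h/4$. Since $\gamma_0\neq0$ and $h_0=h/J$, a sufficiently large $J$ gives (a), with $W_1^2\asymp rh$. This is the estimate for $W_1$ in (c).

To prove (b), let $z=\lambda_1x$ be as stated there. Let $y_*$ minimize $\bar u$ over $K\cap[z-S,z+S]$. Shifting $y$ toward $z$ in steps of length $S$ and using Lemma 4.2, we find that

$$u_1(y)\ge\bar u(y_*)-CS(|y-z|+h)\qquad(y\in I_1\setminus Z_1).$$

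Since $h<S=o(W_1)$, one of the points $y_*$ and $y_*+S$ lies in $I_1$ outside both the gap and $Z_1$. At that point $u_1\le\bar u(y_*)+CS^2$. Step 1 shows that $g_1^h(x)\notin Z_1$, so (4.3) yields

$$w_1(x)^2\le C\big(S^2+S|w_1(x)|\big).$$

Hence (b) holds with $\nu_1=CS$. Finally, $\nu_1/W_1\le Ch^\sigma r^{-1/2}\le h^{\sigma/2}$, which completes (c).

*Step 3: induction.* Assume (a)–(c) for some $n\le m$. By the choice of $\theta$, every node $x$ of $I_n$ has $|\lambda_nx|<r_n-2W_n$ and is mapped into $I_n$. So (b) and (4.5) give

$$|u_{n+1}|\le C(q_nr_n\nu_n+\nu_n^2)\qquad\text{on }I_n.\tag{5.3}$$

For $n=m$ this is (iii).

Suppose that $n<m$. Then $W_n/(q_nr_n)\asymp\xi_n(h/r)\to0$. The nodes of $I_{n+1}$ are mapped into $I_n$, so at these nodes (4.4) and (5.3) give

$$u_{n+1}(x)=-2\gamma_nx\,w_n(x)+O\big(w_n(x)^2+q_nr_n\nu_n\big).$$

Let $Z_{n+1}$ have center $r_{n+1}$ and radius $2W_n/\lambda_n+h$. The last two conclusions of Step 1 show that

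$$W_{n+1}^2:=-\min_{Z_{n+1}}f_{n+1}\asymp q_nr_nW_n.$$

By (b), we have $|f_{n+1}|\le\nu_{n+1}^2/2$ on $I_{n+1}\setminus Z_{n+1}$, where $\nu_{n+1}^2:=Cq_nr_n\nu_n\ge h^2$. Using (5.1), we obtain

$$\frac{W_{n+1}}{r_{n+1}\omega_{n+1}(h/r)}\asymp\Big(\frac{W_n}{r_n\omega_n(h/r)}\Big)^{1/2},\qquad\frac{\nu_{n+1}}{W_{n+1}}\le C\Big(\frac{\nu_n}{W_n}\Big)^{1/2}.$$

The square roots keep the constants from accumulating, so (c) holds uniformly in $n$. Since $W_n=o(W_{n+1})$ and $\nu_{n+1}=o(W_{n+1})$, property (a) follows. The first conclusion of Step 1, together with comparison with $w=0$, gives (b).

Taking $n=m$ proves the proposition. □

Let $D_n(h)$ be the supremum of $\|V_n-V_n^{h}\|$ over all grids of size at most $h$. Let $n_h$ be the first $n$ with $\xi_n(h)>1$, that is, with $4^n>3\log(1/h)/(2A)$. By (5.1), $\omega_n(h)$ is largest at $n=n_h$, and $\xi_{n_h-2}(h)\to0$ as $h\to0$.

**Theorem 5.2.** *Under Assumptions A and B, for all sufficiently small $h$,*

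$$D_n(h)\asymp h^{2^{1-n}}\|V^*-V_n\|^{2/3}\qquad(1\le n<n_h),\tag{5.4}$$

$$\sup_{n\ge0}D_n(h)\asymp\omega_{n_h}(h)^2=\exp\Big(-\chi(h)\sqrt{A\log(1/h)}\Big),\tag{5.5}$$

*where $4/\sqrt3\le\chi(h)\le\sqrt6$. The lower bounds hold on punctured grids.*

*Proof.* The right side of (5.4) is comparable to $\omega_n(h)^2$. To find $\chi$, write $2^{n_h}=\rho\sqrt{3\log(1/h)/A}$. Then $2^{-1/2}<\rho\le2^{1/2}$ and $\chi=2(\rho+1/\rho)/\sqrt3$, which lies in the stated range.

*Upper bounds.* Put $Y_n=\|u_n\|/\omega_n^2$. Then $Y_0\le C$, and (4.6) and (5.1) give

$$Y_{n+1}\le C\big(Y_n^{1/2}+\xi_nY_n+1\big)\qquad(n<n_h).$$

Here $\xi_n=o(1)$ uniformly for $n\le n_h-2$, and $\xi_{n_h-1}\le1$. Therefore $Y_n\le C$ for all $n\le n_h$.

Since $q_{n_h}\le C\omega_{n_h}$, one more application of (4.6) gives $\|u_{n_h+1}\|+q_{n_h+1}\le C\omega_{n_h}^2$. By monotonicity, all later $V_n$ and $V_n^h$ lie within $C\omega_{n_h}^2$ of $V^*$.

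*Lower bounds.* Take any sequence $h\to0$ and indices $1\le m\le n_h$ with $\xi_{m-1}(h)\to0$. Use punctured grids of size between $h/2$ and $h$. This changes $\omega_n$ and $\xi_n$ by at most a factor of two.

Place the gap so that $1/8\le r_{m+1}\le1/4$. Then $r\ge C^{-m}\ge(\log(1/h))^{-C}$, and so $r^{2^{-m}}\asymp1$. Also $h^{2^{-m}}\le\exp(-c\sqrt{\log(1/h)})$. Thus (5.2) holds, and Proposition 5.1(i) gives $D_m(h)\ge c\,\omega_m(h)^2$.

This argument applies to every choice of indices $m<n_h$, which proves (5.4).

For (5.5), it suffices to consider subsequences on which $\xi_{n_h-1}$ either tends to zero or is bounded away from zero. In the first case take $m=n_h$. In the second, $\omega_{n_h}\asymp\omega_{n_h-1}$ by (5.1), and (5.4) applies. □

### 5.2. Persistence of the amplified error

In this subsection we also assume that

$$\kappa:=\beta\lambda^2\le1/8.\tag{5.6}$$

This holds for every $\beta$ when $\lambda\le0.35$. Let $\delta>0$ be a small constant, to be fixed in Lemma 5.4.

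**Definition 5.3.** Given a node $x_0$, a number $W>0$, and a sign $\varsigma=\pm1$, put

$$t(x)=\frac{\varsigma\lambda(x-x_0)}W,\qquad G(x)=\frac{\varsigma(g_n^h(x)-\lambda x_0)}W.$$

The policy $g_n^h$ has a *break of size $W$ at $x_0$* if, for one of the two signs,

$$-\tfrac12\le G(x_0)\le\delta^2,\qquad|G(x)-1|\le\delta\ \text{ at all nodes with }0<t(x)\le\tfrac58.$$

At a break the policy jumps and then stays nearly constant. Its value function has a cliff at $x_0$. The next policy sends a whole interval of states to the favorable edge of that cliff, and this creates a new break.

**Lemma 5.4.** *If $\delta$ is small enough, depending only on the model, the following holds. Suppose that $g_n^h$ has a break of size $W$ at $x_0$, and that*

- *$W/\lambda\le x_0\le\lambda-W/\lambda$ and $h\le\delta^3W$;*
- *$e_{n+1}\le\delta^3W^2$ at all points of $K$ within $2W$ of $\lambda x_0$.*

*Then $\|e_{n+1}\|\ge W^2/2$, and $g_{n+1}^h$ has a break of size $W'$ at a node $x_0'$, where*

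$$|\lambda x_0'-x_0|=W',\qquad\beta\lambda W\le W'\le\frac{W}{3\lambda}.$$

*Proof.* Constants in this proof do not depend on $\delta$. Put $L=W/\lambda$ and

$$F(t)=\beta e_{n+1}(x_0+\varsigma Lt)/L^2\ge0.$$

In the coordinate $t$, consecutive nodes are at most $\delta^3$ apart. By (4.1), $F\ge\kappa(G-t)^2$ at every node, and the excess is at most $\delta^3$ when $0\le t\le5/8$. The first node with $t>0$ gives $\|e_{n+1}\|\ge W^2/2$. We also obtain

$$F(0)\le\kappa/4+\delta^3,\qquad F(t)=\kappa(1-t)^2+O(\delta)\quad\text{for }\delta^3\le t\le\tfrac35.\tag{5.7}$$

We claim that

$$F(t)\ge F(0)+\kappa t-2\delta^3\qquad\text{for all feasible }t\le\delta^3.\tag{5.8}$$

Write $G_0=G(x_0)$. At a node with $t<0$, monotonicity of the policy gives $G\le G_0$. If $G_0\le t<0$, then

$$(G-t)^2\ge(G_0-t)^2\ge G_0^2+t,$$

because $|G_0|\le1/2$. If $t<\min\{G_0,0\}$, then $G_0^2+t\le\delta^4$. Since $F(0)\le\kappa G_0^2+\delta^3$, (5.8) holds at all nodes with $t\le0$. The same inequality holds at the first node with $t>0$, where $F=\kappa+O(\delta)$. As $F$ lies above its chord on each cell, (5.8) follows.

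Now consider a node $x$, and write $\lambda x=x_0+\varsigma Lz$. Its next choice minimizes

$$H(t)=(t-z)^2+F(t).$$

Put $s=\kappa/(1+\kappa)\le1/9$ and $z_0=2\kappa/(1+3\kappa)$. We consider only nodes with $3z_0/8\le z\le1/3$. For these nodes, (5.6) gives $2z-\kappa\ge\kappa/11$. There are three ranges of $t$.

1. For $t\le\delta^3$, (5.8) gives $H(t)\ge H(0)-(2z-\kappa)t-2\delta^3$. So the minimum over this range is $z^2+F(0)+O(\delta^3)$, and it is attained only at points $t=O(\delta^3)$.
2. For $\delta^3\le t\le3/5$, (5.7) gives $H(t)=s(1-z)^2+(1+\kappa)(t-t_z)^2+O(\delta)$, where $t_z=z+s(1-z)$ lies inside the range. So the minimum is $s(1-z)^2+O(\delta)$, and it is attained only at points $t=t_z+O(\sqrt\delta)$.
3. For $t>3/5$, we have $H(t)\ge(3/5-z)^2$. Since $3/5-z\ge\sqrt s\,(1-z)+2/45$, this range is never chosen.

The choice between the first two ranges is governed by

$$\psi(z)=s(1-z)^2-z^2-F(0).$$

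On $[0,1]$ its derivative lies in $[-2,-2s]$. Moreover $\psi(1/4)\le0$, while

$$\psi(z_0)=\frac{\kappa(1-3\kappa)}{(1+3\kappa)^2}-F(0)\ge\kappa\Big(\frac{40}{121}-\frac14\Big)-\delta^3.$$

So the zero $z_*$ of $\psi$ lies in $[z_0+c,\,1/4]$. Nodes with $z<z_*-C\delta$ choose the first range, and nodes with $z>z_*+C\delta$ choose the second.

Among the nodes under consideration that choose the second range, let $x_0'$ be the one with the least coordinate $z_+$. Then $z_+=z_*+O(\delta)$. Put $W'=z_+L$ and use the sign $-\varsigma$. A node with coordinate $z$ and choice $t$ has new coordinates

$$t'=1-z/z_+,\qquad G'=1-t/z_+.$$

If $0<t'\le5/8$, then $3z_0/8\le z<z_+$. The node therefore chooses the first range, and $G'=1+O(\delta^3)$.

At $x_0'$ we have $G'=-s(1-z_+)/z_++O(\sqrt\delta)$. Since $s(1-z_0)/z_0=1/2$ and $z_+\ge z_0+c/2$, this lies in $[-1/2,0]$ for small $\delta$.

Hence $g_{n+1}^h$ has a break of size $W'$ at $x_0'$. The bounds on $W'$ follow from $\kappa\le z_+\le1/3$. □

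**Proposition 5.5.** *Under (5.6), there is $b>0$ with the following property. For every sufficiently large power of two $T$, some punctured grid of size $h\in[\frac12e^{-AT^2/3},\,e^{-AT^2/3}]$ satisfies*

$$\mathcal E_n\ge e^{-3AT}\qquad\text{for }1\le n\le bT.$$

*Proof.* Let $T=2^m$. Choose $h$ in the stated range, and place the gap at a node $r=(1+o(1))e^{-AT/4}$. Then

$$h^{2^{-m}}\asymp e^{-AT/3},\qquad\xi_{m-1}(h/r)\asymp e^{-AT/3},\qquad\xi_m(h/r)\asymp e^{AT/3},\qquad r_{m+1}\le C^{m}r\to0.$$

So Proposition 5.1 applies as $T\to\infty$. It gives

$$W\ge ce^{-AT},\qquad q_mr_m\le Ce^{-AT/3}W,\qquad h\le\nu\le Ce^{-\sigma AT/3}W.\tag{5.9}$$

*The first break.* Consider the nodes with $|\lambda_mx-r_m|\le3W$. By (4.7), their choices lie in $I$. The least cost in (4.3) of a choice in $Z$ is $(\lambda_mx-r_m)^2-W^2+o(W^2)$. A choice outside $Z$ costs $w^2+o(W^2)$. Therefore:

- a node that chooses a point of $Z$ has $|\lambda_mx-r_m|\le(1+o(1))W$;
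- any other node has $w_m(x)=o(W)$ and $|\lambda_mx-r_m|\ge(1-o(1))W$.

Also, $\lambda_mx=\lambda x+O(q_mr_m)=\lambda x+o(W)$ for these nodes.

Let $x_0$ be the largest node with $\lambda_mx_0<r_m$ whose choice is outside $Z$. Then $\lambda x_0=r_m-W+o(W)$. With the sign $+1$, we have $G(x_0)=o(1)$, and $G(x)=1+o(1)$ for $0<t(x)\le5/8$. Thus $g_m^h$ has a break of size $W$ at $x_0$.

*The error behind the break.* Recall that $e_{m+1}=q_{m+1}x^2+u_{m+1}$. By Proposition 5.1(iii) and (5.9),

$$e_{m+1}\le B:=Ce^{-2\sigma AT/3}W^2\qquad\text{on }I.$$

We may take $C$ so large that $(1-\beta)B\ge ah^2/4$. By (4.2), if $e_n\le B$ on $K\cap[0,X]$, then $e_{n+1}\le B$ on $K\cap[0,X/\lambda-h]$. Hence

$$e_{m+1+i}\le B\quad\text{on }K\cap[0,(1+\theta/2)\lambda^{-i}r_m]\qquad(i\ge0).\tag{5.10}$$

*Iteration.* Put $b=\sigma A/(6\log(1/(\beta\lambda)))$ and $N=\lfloor bT\rfloor$. Then

$$\lambda^N\ge(\beta\lambda)^N\ge e^{-\sigma AT/6}.$$

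We apply Lemma 5.4 successively to $g_{m+i}^h$ for $i=0,\dots,N$. Its conclusions at the earlier steps show that the $i$th break has a position $x_i$ and a size $W^{(i)}$ satisfying

$$(\beta\lambda)^iW\le W^{(i)}\le(3\lambda)^{-i}W,\qquad\lambda x_i=\lambda^{-i}\big(r_m+O(W)\big).$$

These bounds verify the hypotheses at step $i$. The condition on the position holds because $W=o(r_m)$ and $\lambda^{-N}r_m\to0$. The points within $2W^{(i)}$ of $\lambda x_i$ lie in the interval in (5.10). Finally,

$$\frac{B+h^2}{(W^{(i)})^2}\le Ce^{-\sigma AT/3}\to0.$$

We conclude that $\|e_{m+1+N}\|\ge\frac12(\beta\lambda)^{2N}W^2\ge2e^{-3AT}$ for large $T$. The proposition follows from (4.2) and $\|V^*-V^h\|\le Ch^2$. □

*Remark 5.6.* The gap is needed only to create the first well. Suppose that $\lambda_0$ is rational and that we keep all nodes of the uniform grid, but replace $V_0^h$ by its chord on $[r,r+h]$. This initial guess is concave and within $O(h^2)$ of $V_0$. Step 2 of Proposition 5.1 is unchanged, except that now $u_1=\bar u$ on $[r,r+h]$ as well. So all our lower bounds also hold on exactly uniform grids if such a perturbation of the initial guess is allowed.

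### 5.3. The worst-case error and the number of steps

Let $E_n(h)$ be the supremum of $\mathcal E_n=\|V^h-V_n^h\|$ over all grids of size at most $h$. Put

$$\Lambda(n,h)=\min\Big\{2^n,\ n+\sqrt{\log(1/h)}\Big\}.$$

**Theorem 5.7.** *Under Assumptions A and B, for all $n\ge1$ and all sufficiently small $h$,*

$$E_n(h)\le Ce^{-c\Lambda(n,h)}.$$

*If also $\beta\lambda^2\le1/8$, then*

$$E_n(h)\ge e^{-C\Lambda(n,h)},$$

*and this lower bound holds with the supremum restricted to punctured grids.*

*Proof.* Write $\ell=\log(1/h)$. If $j\ge1$ and $2^j\le\sqrt\ell$, then Lemma 3.1 and (4.7) give

$$\mathcal E_j\le q_j+\|u_j\|\le C\big(e^{-A2^j}+e^{-2\ell/2^j}\big)\le Ce^{-c2^j}.$$

This proves the upper bound when $2^n\le\sqrt\ell$. Otherwise, take the largest such $j$ and use (2.3). We get $\mathcal E_n\le C\beta^{n-j}e^{-c\sqrt\ell}$, and $\beta^{-j}$ is at most a power of $\ell$.

For the lower bound, first let the grid size tend to zero with $n$ fixed. By (4.7), $E_n(h)\ge q_n\ge e^{-C2^n}$.

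Next, apply Proposition 5.5 with the least admissible $T$ such that $bT\ge n$ and $AT^2/3\ge\ell$. Then $T\le C(n+\sqrt\ell)$, so $E_n(h)\ge e^{-C(n+\sqrt\ell)}$. □

When $n$ is much larger than $\sqrt{\log(1/h)}$, the grid used in this lower bound is much finer than $h$. Proposition 5.5 is the statement in terms of the actual grid size.

Let $N(\varepsilon,h)$ be the largest number of steps, over grids of size at most $h$, needed to meet the stopping rule $\|V_{n+1}^h-V_n^h\|\le\varepsilon$. By Lemma 3.1, the exact algorithm needs $\log_2\log(1/\varepsilon)+O(1)$ steps.

**Corollary 5.8.** *Let Assumptions A and B hold, with $\beta\lambda^2\le1/8$. There are constants $c_1,C_1>0$ such that the following statements hold for all small $\varepsilon$ and $h$.*

(i) *If $h\le\exp(-C_1\log^2(1/\varepsilon))$, then $N(\varepsilon,h)\le\log_2\log(1/\varepsilon)+C$.*

(ii) *If $h\ge\exp(-c_1\log^2(1/\varepsilon))$, then $N(\varepsilon,h)\asymp\log(1/\varepsilon)$.*

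*Proof.* Part (i) and the upper bound in (ii) follow from Theorem 5.7 and (2.3).

For the lower bound, let $T$ be the largest power of two with $(1-\beta)e^{-3AT}>\varepsilon$. Then $T\asymp\log(1/\varepsilon)$. If $c_1$ is small, the grid of Proposition 5.5 has size at most $h$. On that grid the stopping test fails for $1\le n\le bT$, by (2.3). It also fails for $n=0$, because $\|V_1^h-V_0^h\|\to\|V_1-V_0\|>0$. □

The next result limits the possible improvements of Theorems 5.7 and 5.9 of Santos and Rust (2004). It rules out bounded or polylogarithmic constants for every order above one, even if a discretization error is added to the estimate.

**Corollary 5.9.** *Under the same assumptions, let $\rho>1$ and $\tau>0$. There is $c_2>0$ such that, on each sufficiently fine grid of Proposition 5.5, the inequality*

$$\mathcal E_{n+1}\le\exp\Big(c_2\sqrt{\log(1/h)}\Big)\,\mathcal E_n^{\,\rho}+h^\tau$$

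*fails for some $n\ge1$.*

*Proof.* On these grids $T=2^m\asymp\sqrt{\log(1/h)}$. By Theorem 5.7 and Proposition 5.5,

$$e^{-3AT}\le\mathcal E_n\le e^{-cT}\qquad\text{for }m\le n\le bT.$$

If $c_2$ is small, the inequality would imply $\mathcal E_{n+1}\le2\mathcal E_n^{(1+\rho)/2}$ throughout this range. The error would then fall below $e^{-3AT}$ by step $m+O(1)$. Since $m+O(1)<bT$, this is a contradiction. □

## 6. Concluding remarks

In the scalar linear-quadratic model, the limit of discretized policy iteration is accurate to $O(h^2)$, yet its iterates can depart from the exact ones by $\exp(-\Theta(\sqrt{\log(1/h)}))$. The square-root sensitivity of the greedy policy, which underlies the order 1.5 of Santos and Rust, is attained at many consecutive steps of a single run. When $\beta\lambda^2\le1/8$, the resulting error then decays only geometrically for a number of steps of order at least $\sqrt{\log(1/h)}$. If $\beta$, $\lambda$, and $q_0$ are rational, removing a bounded number of nodes from a uniform grid is enough to cause both effects.

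The results are asymptotic and concern the worst case. They make no prediction about iteration counts at the grid sizes used in practice.

Three questions remain open. We do not know whether the lower bounds hold on exactly uniform grids with the unperturbed initial guess. The restriction $\beta\lambda^2\le1/8$ is needed only for Lemma 5.4 and its consequences, and we do not know whether it can be removed. Finally, we have not treated nonquadratic returns, such as those in the numerical experiments of Santos and Rust.

## References

E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt (1986), *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal., 23, pp. 160–169.

O. Bokanowski, S. Maroso, and H. Zidani (2009), *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47, pp. 3001–3026.

N. Cho and Y. Kim (2026), *Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: A viscosity approach*, arXiv:2604.10191.

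A. L. Dontchev, W. W. Hager, and V. M. Veliov (2000), *Uniform convergence and mesh independence of Newton's method for discretized variational problems*, SIAM J. Control Optim., 39, pp. 961–980.

T. Hall, I. Smears, E. Süli, and H. Wells (2026), *The effect of quadrature on the convergence of policy iteration for Hamilton–Jacobi–Bellman equations*, arXiv:2606.24806.

G. A. Hewer (1971), *An iterative technique for the computation of the steady state gains for the discrete optimal regulator*, IEEE Trans. Automat. Control, 16, pp. 382–384.

R. Howard (1960), *Dynamic Programming and Markov Processes*, MIT Press, Cambridge, MA.

*Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule* (2026), arXiv:2612.16097.

I. P. A. Papadopoulos and M. Hintermüller (2026), *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

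M. L. Puterman and S. L. Brumelle (1979), *On the convergence of policy iteration in stationary dynamic programming*, Math. Oper. Res., 4, pp. 60–69.

M. S. Santos and J. Rust (2004), *Convergence properties of policy iteration*, SIAM J. Control Optim., 42, pp. 2094–2115.

M. S. Santos and J. Vigo-Aguiar (1998), *Analysis of a numerical dynamic programming algorithm applied to economic models*, Econometrica, 66, pp. 409–426.

M. Weiser, A. Schiela, and P. Deuflhard (2005), *Asymptotic mesh independence of Newton's method revisited*, SIAM J. Numer. Anal., 42, pp. 1830–1845.
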